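\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathcal I}
\newcommand{\Sset}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\DA}{\operatorname{DA}}

\title{Local Verification of Priority Claims\\ and a Characterization of Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which assignment rules can be run when schools check only the claims of their own applicants? Students report a list of acceptable schools and real-valued scores, and a check detects an overstated score. Verification is \emph{local} if a student is checked only on criteria used by schools she lists. Our main result is that, when each school uses one criterion, every deterministic, anonymous, weakly non-wasteful rule that is ex post implementable by local verification coincides with student-proposing deferred acceptance at all profiles without tied scores. Capacities are arbitrary, and no axiom about stability or respect for priorities is imposed. With several criteria per school, the conclusion holds at every tie-free profile at which each school's criteria rank its applicants alike. Consequently, when students outnumber seats, a deterministic, anonymous, Pareto efficient rule can be locally implemented if and only if some criterion is shared by all schools. With ordered eligibility tiers and fixed baseline priorities, deferred acceptance is the only locally implementable rule, even among random rules, whose outcomes are weakly non-wasteful and respect unanimous priority.
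\end{abstract}

\section{Introduction}

Admission priorities rest on facts that applicants supply, and an assignment rule is usable only if those facts can be policed. \citet{BEKP2026} study this problem for student-proposing deferred acceptance (DA). They identify the claims that can affect a school's current choice, and they show that checking such claims reproduces fully verified DA and makes truthful reporting weakly dominant. Their analysis takes DA as given. A designer must first choose the rule, however, and might prefer top trading cycles, a serial dictatorship based on an overall score, or something new. We ask which of these choices remain available when verification is limited.

The limit we study is mild. Verification is \emph{local} if a student is checked only on criteria used by schools on her submitted list. The clearinghouse may check all such claims, choose checks adaptively or at random, and respond to a failed check in any way. It may also collect and use claims that it cannot check. We require only that truthful reporting be an ex post equilibrium. In the main model, scores are real numbers, a check detects overstatement, and a student may list as few schools as she likes.

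The main result, Theorem~\ref{thm:main}, shows that this limit can determine the rule. Suppose that each school uses one criterion. Consider a deterministic rule that ignores students' names and never leaves a student unmatched while a school on her list has a vacancy. If local verification implements the rule, then it selects the DA matching at every profile without tied scores. Neither requirement on the rule mentions priorities. That higher scores win, that the matching is stable, and that it is student-optimal among stable matchings are all conclusions. DA itself can be implemented in dominant strategies by checking one claim per admitted student, at the school that admits her. Any other rule in this class needs checks on criteria of schools to which the student did not apply.

The theorem also covers schools that use several criteria, with any pattern of overlap across schools. The outcome must then be the DA matching at every tie-free profile at which each school's criteria agree on the ranking of its applicants. Apart from ties, the designer has discretion only at profiles where two criteria of the same school conflict. An example shows that the agreement condition cannot be dropped.

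This general form settles when efficiency is attainable. If students outnumber seats, a deterministic, anonymous, Pareto efficient rule is locally implementable exactly when one criterion is shared by all schools (Theorem~\ref{thm:efficiency}, which needs a weaker scarcity condition). A common examination or a common lottery is enough. A shared criterion for every pair of schools is not.

Finally, we return to the ordered-tier model of \citet{BEKP2026}. A public baseline order distinguishes the students there, so we replace anonymity by respect for unanimous priority: of two students who list the same single school, the one who ranks lower at \emph{every} school is never admitted while the other is rejected. For all capacities, tier sets, and baseline orders, DA is the only weakly non-wasteful, locally implementable rule with this property, even if lotteries over such outcomes are allowed (Theorem~\ref{thm:tiers}).

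Section~\ref{sec:model} sets out the model. Section~\ref{sec:local} describes the locally implementable rules. Section~\ref{sec:main} proves the characterization, Section~\ref{sec:efficiency} treats efficiency, and Section~\ref{sec:tiers} treats ordered tiers. Section~\ref{sec:discussion} examines the assumptions.

\subsection{Institutional motivation}

Local verification describes any system in which supporting documents accompany an application. A family that does not apply to a school is not asked to document a sibling link to it, and a department does not examine the portfolio of someone who applied elsewhere. The selective-verification procedure of \citet{BEKP2026} is local. So are all the policies in their simulations, including blanket verification, because claims there are filed only at acceptable schools.

Criteria may be shared. In the placement model of \citet{BalinskiSonmez1999}, for instance, several colleges rank students by the same examination score. \citet{BEKP2026} leave shared facts outside their model. We include them, and they turn out to decide whether efficiency is possible.

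\subsection{Related literature}

DA is stable \citep{GaleShapley1962} and strategy-proof for students \citep{DubinsFreedman1981,Roth1982}, and it is the only rule with both properties \citep{AlcaldeBarbera1994,BalinskiSonmez1999}. Characterizations that do not assume stability include those of \citet{KojimaManea2010}, \citet{Morrill2013}, and \citet{EhlersKlaus2014}. They use monotonicity axioms that restrict how all students fare when preferences, the population, or the resources change. Here the only links between profiles are relabeling and the incentive constraints of a single student. It is known that stable matchings are described by one cutoff per school \citep{AzevedoLeshno2016}, whereas admission under top trading cycles \citep{AbdulkadirogluSonmez2003} depends on priorities at other schools \citep{LeshnoLo2021}. Our theorem shows that, under its axioms, no strategy-proof alternative to DA in which higher scores weakly help can avoid such dependence.

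The closest results in form concern auctions. \citet{AshlagiSerizawa2012} derive the Vickrey rule for identical objects and quasilinear bidders from strategy-proofness, anonymity, and auxiliary conditions. \citet{KMS2026} derive the minimum Walrasian price mechanism for distinct objects from strategy-proofness, equal treatment of equals, and auxiliary conditions, on a domain with unrestricted income effects. School choice has no transfers, and it combines distinct schools with identical seats. We borrow from this literature the idea of turning agents one at a time into copies of each other. A deterministic rule without money cannot always treat exact copies equally, so we work with near-copies and use Ramsey's theorem to make only their order matter, a device familiar from \citet{Yao1981}. Our induction on the lengths of lists follows the uniqueness argument for stable rules in \citet{HirataKasuya2017}. Single-school reports are also the subject of \citet{Papai2026}. The rejection chain in Section~\ref{sec:efficiency} is of the kind studied by \citet{Ergin2002}.

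Implementation with partial verification goes back to \citet{GreenLaffont1986}, and Proposition~\ref{prop:implement} is an argument in that tradition. Checking a recipient and withholding the object after a lie is central to \citet{BDL2014}. \citet{HuLi2026} study optimal costly verification with vertically ranked items, and \citet{HuangLee2026} ask which given priority and reserve systems can be supported by hard evidence. Our question is which rule survives when the facts that can be checked depend on where a student applies.

\section{Model and Verification Environment}\label{sec:model}

Let $\I=\{1,\ldots,n\}$ be the students and $\Sset$ a finite set of schools with capacities $q_s\ge1$. A preference $P_i$ is an ordered, possibly empty, list of acceptable schools. Being unmatched, written $\varnothing$, is worse than every listed school and better than every other school. The weak relation is $R_i$, and $(s)$ denotes the list containing only $s$. The \emph{applicants} to $s$ are the students who list it. Its \emph{single-school applicants} are
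\[
 B_s(P)=\{i\in\I:P_i=(s)\}.
\]

A matching $\mu$ gives each student $i$ an assignment $\mu(i)\in\Sset\cup\{\varnothing\}$, and the set $\mu(s)$ of students at $s$ has at most $q_s$ members. It is \emph{individually rational} if nobody receives an unlisted school. It is \emph{weakly non-wasteful} if no unmatched student lists a school with a vacancy. Given strict priorities $\succ=(\succ_s)_{s\in\Sset}$, it is \emph{stable} if it is individually rational and, whenever $i$ prefers $s$ to $\mu(i)$, school $s$ is full and all its students outrank $i$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item The matching $\DA(P,\succ)$ is stable, and is student-optimal among stable matchings \citep{GaleShapley1962}.
\item For fixed $\succ$, no student gains under DA by misreporting her list \citep{DubinsFreedman1981,Roth1982}.
\item The same students are matched in all stable matchings for $(P,\succ)$ \citep{GaleSotomayor1985,Roth1986}.
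\end{enumerate}

\subsection{Criteria and submitted claims}

There is a finite set $\K$ of criteria, and student $i$ has a private score vector $\theta_i\in\mathbb R^{\K}$. School $s$ uses a nonempty set $F_s\subseteq\K$ of criteria, meaning that these scores can be checked for its applicants. The model has \emph{separate criteria} if $\K=\Sset$ and $F_s=\{s\}$ for every $s$. A profile $(P,\theta)$ is \emph{tie-free} if no two students have the same score on any criterion.

Student $i$ submits a list $\widehat P_i$ and claimed scores $c_i\in\mathbb R^{\K}$. She cares only about her assignment.

\subsection{Verification technology}

A check of student $i$ on criterion $k$ succeeds if $\theta_{ik}\ge c_{ik}$ and fails otherwise. A student can therefore withhold evidence, but she cannot forge it.

A \emph{mechanism} collects the reports, performs finitely many checks, and selects a matching. Each decision may depend on the reports, the results of earlier checks, and the mechanism's own randomization. The mechanism is \emph{local} if it checks $i$ on $k$ only when $k\in F_s$ for some school $s$ on $\widehat P_i$.

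\subsection{Rules and implementation}

A \emph{rule} $\phi$ selects an individually rational matching $\phi(P,\theta)$ at every profile, and $\phi_i$ is the assignment of student $i$. Rules are deterministic unless we call them random.

\begin{definition}\label{def:implement}
A mechanism \emph{implements} $\phi$ if, at every profile $(P,\theta)$,
\begin{enumerate}[label=(\alph*)]
\item truthful reports produce $\phi(P,\theta)$, and
\item when the others are truthful, truthful reporting maximizes each student's expected utility, for every utility function representing her preference.
\end{enumerate}
A rule is \emph{locally implementable} if some local mechanism implements it.
\end{definition}

\begin{definition}\label{def:axioms}
A rule is \emph{anonymous} if, at every tie-free profile, permuting the types $(P_i,\theta_i)$ among students permutes their assignments in the same way. It is \emph{weakly non-wasteful} if every matching it selects is. It is \emph{Pareto efficient} if no matching it selects can be improved for one student without harming another.
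\end{definition}

A rule may use the numerical values of scores, compare scores across criteria, and let one student's report affect the assignments of others in any way.

\subsection{An illustrative example}

\begin{example}\label{ex:ttc}
There are two one-seat schools $a$ and $b$ with separate criteria, and
\[
 P_1=(b),\qquad P_2=P_3=(a).
\]
Both criteria rank the students in the order $1,3,2$. Top trading cycles gives $b$ to student $1$ and $a$ to student $3$.

Suppose that student $2$ claims the highest score at $b$. The first cycle is now $a\to1\to b\to2\to a$, and she obtains $a$. Her only false claim concerns a school she does not list, so no local mechanism can detect it. A large enough claim at $b$ also wins her $a$ under serial dictatorship by total score. Under DA it has no effect.
\end{example}

\section{Which Rules Can Local Checks Enforce?}\label{sec:local}

Two kinds of misreport always escape a local mechanism. A student can change her list while reporting her scores truthfully. A single-school applicant can also understate the scores that her school uses and report anything on the other criteria. Ruling out gains from these deviations turns out to be sufficient.

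\begin{definition}\label{def:monotone}
A rule $\phi$ is \emph{strategy-proof} if $\phi_i(P,\theta)\mathrel{R_i}\phi_i((P_i',P_{-i}),\theta)$ for all $P$, $\theta$, $i$, and $P_i'$. It is \emph{locally monotone} if, whenever $P_i=(s)$ and $\theta'_{ik}\ge\theta_{ik}$ for all $k\in F_s$,
\[
 \phi_i(P,\theta)=s
 \quad\Longrightarrow\quad
 \phi_i\bigl(P,(\theta_i',\theta_{-i})\bigr)=s.
\]
\end{definition}

The \emph{placed-only mechanism} for $\phi$ computes the provisional matching $\phi(\widehat P,c)$ and checks each student provisionally placed at $s$ on the criteria in $F_s$. A student who fails a check becomes unmatched. All other assignments stand.

\begin{proposition}\label{prop:implement}
The following are equivalent for a rule $\phi$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item It is locally implementable.
\item It is strategy-proof and locally monotone.
\item In its placed-only mechanism, truthful reporting of the list and all scores is weakly dominant.
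\end{enumerate}
\end{proposition}

\begin{proof}
Assume (a), and let all students other than $i$ be truthful. If $i$ reports $(P_i',\theta_i)$, every check succeeds. The mechanism runs as it does at the truthful profile $((P_i',P_{-i}),\theta)$, so she receives $\phi_i((P_i',P_{-i}),\theta)$. This cannot be a gain, and hence $\phi$ is strategy-proof.

Next let $P_i=(s)$, $\phi_i(P,\theta)=s$, and $\theta_i'\ge\theta_i$ on $F_s$. If a student of type $((s),\theta_i')$ reports $((s),\theta_i)$, she can be checked only on $F_s$, and these checks succeed. The mechanism runs as it does at the truthful profile $(P,\theta)$ and gives her $s$. Truthful reporting must therefore give her $s$ too. This proves (b).

Assume (b) and fix arbitrary reports of the students other than $i$. Let $f(\widetilde P,\widetilde c)$ be $i$'s provisional assignment when she reports $(\widetilde P,\widetilde c)$. A truthful student passes every check and receives $f(P_i,\theta_i)$, which is at least as good as $\varnothing$. Suppose a report $(\widetilde P,\widetilde c)$ leaves her at a school $s$ after the checks. Then $f(\widetilde P,\widetilde c)=s$ and $\theta_i\ge\widetilde c$ on $F_s$. Strategy-proofness for a student whose list is $(s)$ gives $f((s),\widetilde c)=s$. Local monotonicity gives $f((s),\theta_i)=s$. Strategy-proofness then gives $f(P_i,\theta_i)\mathrel{R_i}s$. This proves (c).

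Finally, the placed-only mechanism is local because $\phi$ is individually rational, so (c) implies (a).
\end{proof}

The deviations in the first part of the proof never fail a check, so fines would not enlarge the set of implementable rules. The proposition is consistent with the observation of \citet{BEKP2026} that placed-only checks can miss a false claim that changes the matching. Such a claim may affect other students, but it cannot benefit the student who makes it.

Choose one criterion $k(s)\in F_s$ for each school. Let $\succ_s^\theta$ rank students by their scores on $k(s)$, higher scores first, with ties broken by index. Write $\DA(P,\theta)$ for $\DA(P,\succ^\theta)$.

\begin{lemma}\label{lem:da}
The rule $\DA$ is anonymous, weakly non-wasteful, and locally implementable.
\end{lemma}

\begin{proof}
Names play no role at tie-free profiles. Weak non-wastefulness follows from (F1), and strategy-proofness is (F2). Suppose $P_i=(s)$, DA assigns $i$ to $s$, and her scores change without falling on $F_s$. She moves weakly up at $s$, and she lists no other school, so the old matching remains stable. By (F3) she is matched in the new DA matching, necessarily to $s$. Thus DA is locally monotone, and Proposition~\ref{prop:implement} applies.
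\end{proof}

\section{Characterizing Deferred Acceptance}\label{sec:main}

\begin{definition}\label{def:ordered}
A profile $(P,\theta)$ is \emph{ordered} if it is tie-free and, for every school $s$ and every two applicants to $s$, one of them has the higher score on every criterion in $F_s$.
\end{definition}

Different schools may rank the same students differently at an ordered profile. If each school uses one criterion, every tie-free profile is ordered. At an ordered profile, $\DA(P,\theta)$ does not depend on the choice of the criteria $k(s)$, because DA compares only applicants.

\begin{theorem}\label{thm:main}
Let $\phi$ be a deterministic, anonymous, weakly non-wasteful, and locally implementable rule. Then $\phi(P,\theta)=\DA(P,\theta)$ at every ordered profile.
\end{theorem}

The proof is by induction on the total length of the lists. Strategy-proofness determines the assignments of students with longer lists, and with them the \emph{number} of single-school applicants admitted to each school. Anonymity and local monotonicity then determine \emph{which} of these applicants are admitted.

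\subsection{Shortening lists}

We state the first step for lotteries, since Section~\ref{sec:tiers} needs that form. For lotteries, strategy-proofness means that the true list maximizes expected utility for every utility representation. In particular, no report raises a student's probability of receiving a given listed school or a better one.

\begin{lemma}\label{lem:shorten}
Fix strict priorities $\succ$. Let $\psi$ be a strategy-proof map from preference profiles to lotteries over individually rational, weakly non-wasteful matchings. Fix $P$ and let $\mu=\DA(P,\succ)$. Suppose that $\psi(P')$ selects $\DA(P',\succ)$ with probability one whenever $P'$ is obtained from $P$ by replacing one list of length at least two with a single school from that list. Then every matching $\nu$ in the support of $\psi(P)$ satisfies
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\nu(i)=\mu(i)$ for every student $i$ whose list does not have length one, and
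\item $|\nu(s)\cap B_s(P)|=|\mu(s)\cap B_s(P)|$ for every school $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
A student with an empty list is unmatched in both matchings. Let $i$ list at least two schools, and hold the other lists fixed.

Suppose $i$ prefers $s$ to $\mu(i)$. By (F2), DA does not give her $s$ when she reports $(s)$. By hypothesis, neither does $\psi$. A student whose true list is $(s)$ could report $P_i$, so $\psi(P)$ gives $s$ to $i$ with probability zero. Hence $\nu(i)$ is no better than $\mu(i)$.

If $\mu(i)=\varnothing$, individual rationality gives $\nu(i)=\varnothing$. If $\mu(i)=t\in\Sset$, then (F2), applied to a student whose true list is $(t)$, shows that DA gives her $t$ when she reports $(t)$. So does $\psi$, with probability one. Strategy-proofness implies that $\nu(i)$ is at least as good as $t$. This proves (a).

By (a), $\mu$ and $\nu$ leave the same number $g$ of seats at $s$ for $B_s(P)$. Both are weakly non-wasteful, so both admit exactly $\min\{g,|B_s(P)|\}$ of its members.
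\end{proof}

\subsection{Identifying the admitted students}

Changing one student's scores may rearrange everyone else, and it may change how many single-school applicants are admitted. We control this by moving students only to points just below the school's DA cutoff, where that number stays fixed.

\begin{lemma}\label{lem:identify}
Let $\phi$ be anonymous and locally monotone. Fix $P$ and $s$, and write $B=B_s(P)$. Suppose that $\phi(P,x)$ and $\DA(P,x)$ admit the same number of members of $B$ whenever $(P,x)$ is ordered. Then they admit the same members of $B$ whenever $(P,x)$ is ordered.
\end{lemma}

\begin{proof}
Let $(P,\theta)$ be ordered and $\mu=\DA(P,\theta)$. Put
\[
 H=B\cap\mu(s),\qquad L=B\setminus H.
\]
Suppose that $\phi(P,\theta)$ admits a subset of $B$ other than $H$. That subset has $|H|$ members, so some member of $H$ is rejected and some member of $L$ is admitted.

Let $h$ be the lowest-priority student in $\mu(s)$. Choose $\varepsilon>0$ smaller than $|\theta_{ik}-\theta_{jk}|$ for all $i\ne j$ and all $k$, and define
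\[
 z_p=\theta_h-\frac{\varepsilon}{p}\,(1,\ldots,1),\qquad p=1,2,\ldots
\]
On every criterion, $z_1<z_2<\cdots<\theta_h$, and each $z_p$ compares with the score of any student $j\neq h$ exactly as $\theta_h$ does. Since $\mu$ is stable and the profile is ordered, the following holds on every criterion in $F_s$:
\begin{equation}\label{eq:cutoff}
\begin{aligned}
 z_p&<\theta_j &&\text{if } j\in\mu(s),\\
 z_p&>\theta_j &&\text{if $j$ prefers $s$ to $\mu(j)$.}
\end{aligned}
\end{equation}
The first line covers $H$, and the second covers $L$.

For $G\subseteq B$, a \emph{placement of $G$} is a score profile obtained from $\theta$ by giving the members of $G$ distinct vectors $z_p$. If $x$ is a placement, then $(P,x)$ is ordered. Indeed, no ties are created, the comparisons above rank every two applicants to $s$ consistently, and members of $B$ apply nowhere else.

\medskip
\noindent\emph{Step 1: at every placement, $\phi$ admits exactly $|H|$ members of $B$.}
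Let $x$ be a placement of $G$. By \eqref{eq:cutoff}, school $s$ ranks $H\setminus G$ above $G$ and $G$ above $L\setminus G$. Let $G^+$ be the $|H\cap G|$ highest members of $G$ under $x$. Form $\nu$ from $\mu$ by assigning $G^+$ to $s$, leaving $G\setminus G^+$ unmatched, and keeping all other assignments. Every school has as many students under $\nu$ as under $\mu$, and $\nu$ admits exactly $|H|$ members of $B$.

The matching $\nu$ is stable at $(P,x)$. School $s$ is full, because $L$ is nonempty and $\mu$ is stable. Its students belong to $\mu(s)\setminus G$ or to $G^+$. A student who prefers $s$ to her assignment under $\nu$ either belongs to $G\setminus G^+$, or lies outside $G$ and prefers $s$ to her assignment under $\mu$. By \eqref{eq:cutoff} and the choice of $G^+$, she ranks below all of $\nu(s)$. At any other school, the applicants, their scores, and their assignments are unchanged.

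By (F3), $\DA(P,x)$ admits exactly $|H|$ members of $B$. By hypothesis, so does $\phi(P,x)$.

\medskip
\noindent\emph{Step 2: along a subsequence, only the order of the placed students matters.}
Fix a nonempty $G\subseteq B$ and a set $Z$ of $|G|$ positive integers. Place $G$ on the vectors $z_p$ with $p\in Z$. Let $W(G,Z)$ be the set of ranks $r\in\{1,\ldots,|G|\}$ such that $\phi$ admits the $r$th lowest member of $G$. All members of $G$ have the same list, so by anonymity $W(G,Z)$ does not depend on which member receives which vector.

Ramsey's theorem states that if the subsets of a given finite size of an infinite set are colored with finitely many colors, then some infinite subset has all its subsets of that size colored alike \citep{Ramsey1930}. Apply it to the coloring $Z\mapsto W(G,Z)$ for each of the finitely many sets $G$ in turn, each time inside the infinite set already obtained. This gives an infinite set $M=\{m_1<m_2<\cdots\}$ such that, for $Z\subseteq M$, the set $W(G,Z)$ depends only on $G$. Denote it by $W(G)$.

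Let $x^G$ place $G$ on $z_{m_2},z_{m_4},\ldots,z_{m_{2|G|}}$ in order of index. In particular, $x^{\emptyset}=\theta$. Call a nonempty $G$ \emph{rejected} if $W(G)=\emptyset$ and \emph{admitted} if $W(G)=\{1,\ldots,|G|\}$. These conditions say that $\phi(P,x^G)$ admits none, or all, of $G$.

\medskip
\noindent\emph{Step 3: adding one student.}
We claim the following for every $G\subseteq B$.
\begin{enumerate}[label=(\roman*)]
\item If $i\in H\setminus G$ is rejected at $x^G$, then $G\cup\{i\}$ is rejected.
\item If $i\in L\setminus G$ is admitted at $x^G$, then $G\cup\{i\}$ is admitted.
\end{enumerate}
For $r=1,\ldots,|G|+1$, obtain $y^r$ from $x^G$ by changing $i$'s scores from $\theta_i$ to $z_{m_{2r-1}}$. This is a placement of $G\cup\{i\}$ with indices in $M$, and $i$ is its $r$th lowest member. Thus $i$ is admitted at $y^r$ exactly when $r\in W(G\cup\{i\})$.

In case (i), the change lowers $i$'s scores on $F_s$, by \eqref{eq:cutoff}. Local monotonicity implies that she is rejected at every $y^r$. In case (ii), the change raises her scores on $F_s$, so she is admitted at every $y^r$. This proves the claim.

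\medskip
\noindent\emph{Step 4: the group can always be enlarged.}
Call $G$ \emph{extendable} if it is rejected and contains a member of $H$, or if it is admitted and contains a member of $L$. Some $i\in H$ is rejected at $x^\emptyset=\theta$, so $\{i\}$ is extendable by (i). Let $G$ be an extendable set of largest size.

Suppose $G$ is rejected. By Step 1, exactly $|H|$ members of $B$ are admitted at $x^G$, and they all lie outside $G$. Since $|H\setminus G|<|H|$, one of them is some $i\in L\setminus G$. By (ii), $G\cup\{i\}$ is extendable.

Suppose $G$ is admitted. By Step 1, exactly $|L|$ members of $B$ are rejected at $x^G$, and they all lie outside $G$. Since $|L\setminus G|<|L|$, one of them is some $i\in H\setminus G$. By (i), $G\cup\{i\}$ is extendable.

Both cases contradict the choice of $G$.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
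By Proposition~\ref{prop:implement}, $\phi$ is strategy-proof and locally monotone. Fix $P$, and assume that the theorem holds at all ordered profiles whose lists have smaller total length.

Take any $x$ such that $(P,x)$ is ordered. Replacing a list of length at least two by one of its schools leaves the profile ordered and reduces the total length. Lemma~\ref{lem:shorten} therefore applies to $\phi(\cdot,x)$ and $\succ^x$. It shows that $\phi(P,x)$ and $\DA(P,x)$ agree on all students whose lists do not have length one, and that they admit equally many members of each $B_s(P)$.

This holds for every such $x$. Lemma~\ref{lem:identify} now shows that the two matchings also agree on each $B_s(P)$.
\end{proof}

\begin{corollary}\label{cor:single}
Suppose each school uses one criterion, possibly shared with other schools. Up to its values at profiles with tied scores, DA is the unique deterministic, anonymous, weakly non-wasteful, and locally implementable rule. It can be implemented in dominant strategies with one check per provisionally admitted student.
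\end{corollary}

\begin{proof}
Every tie-free profile is ordered, so Theorem~\ref{thm:main} gives uniqueness. Lemma~\ref{lem:da} and Proposition~\ref{prop:implement} give the rest.
\end{proof}

At profiles that are not ordered, uniqueness fails because different choices of $k(s)$ can give different matchings. One might still expect a student never to lose a seat to someone she beats on every criterion. Even this can fail.

\begin{example}\label{ex:unordered}
Four students face one school with two seats and two criteria. Class I consists of the applicants with two nonnegative scores, class II of those with only the first nonnegative, class III of those with only the second nonnegative, and class IV of the rest. By default, seats go to applicants in order of class, then of first score, then of index. There is one exception. If two applicants are in class II and two are in class III, a class-II student is admitted exactly when the \emph{other} class-II student has a first score of at least $1$. The remaining seats go to class III in the default order.

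The rule is anonymous and weakly non-wasteful, and it is strategy-proof because there is only one school. To check local monotonicity, let an admitted student raise her scores. If her class does not change, the same clause applies and she stays admitted. If she leaves class IV, then at most one other applicant lies outside class IV, so the default applies before and after the change. Otherwise she moves from class II or III to class I. Then either the default applies before and after, or she becomes the only member of class I. She is admitted in every case.

Now let all four students apply, with scores $(2,-1)$, $(\tfrac12,-2)$, $(-1,1)$, and $(-2,2)$. The second student is admitted and the first is rejected, although the first has higher scores on both criteria.
\end{example}

\section{Efficiency and Shared Criteria}\label{sec:efficiency}

When schools use several criteria, there are many locally implementable rules, and some are as irregular as Example~\ref{ex:unordered}. Theorem~\ref{thm:main} nevertheless decides whether any anonymous one is efficient. Let $d=\min_s|F_s|$.

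\begin{theorem}\label{thm:efficiency}
Suppose that every set of at most $d+1$ schools has fewer than $n$ seats in total, as is the case when students outnumber seats. A deterministic, anonymous, Pareto efficient, and locally implementable rule exists if and only if
\[
 \bigcap_{s\in\Sset}F_s\ne\emptyset.
\]
\end{theorem}

\begin{proof}
If $k$ belongs to every $F_s$, take $k(s)=k$ for all $s$. All schools then have the same priority order, so DA is a serial dictatorship and is Pareto efficient. Lemma~\ref{lem:da} gives the other properties.

Conversely, suppose that the intersection is empty. Take a school with $d$ criteria and, for each of these criteria, a school that does not use it. This gives distinct schools $s_1,\ldots,s_m$ with no common criterion, where $2\le m\le d+1$. Read indices modulo $m$, and specify lists as follows.
\begin{enumerate}[label=(\roman*)]
\item For each $\ell=1,\ldots,m$, student $i_\ell$ lists $s_{\ell-1}$ first and $s_\ell$ second.
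\item One student $u$ lists only $s_1$.
\item For each $\ell$, a further $q_{s_\ell}-1$ students list only $s_\ell$.
\end{enumerate}
This uses $1+\sum_\ell q_{s_\ell}\le n$ students. The others list nothing.

For each criterion $k$, choose an index $a=a(k)$ with $k\notin F_{s_a}$. Assign distinct scores on $k$ so that
\[
 i_{a+1},\ i_{a+2},\ \ldots,\ i_{a+m}
\]
appear in decreasing order. Insert $u$ immediately below $i_1$. Put the students in (iii) above all of these, in an order that is the same for every criterion, and put the students with empty lists last.

On criterion $k$, student $i_\ell$ scores above $i_{\ell+1}$ unless $\ell=a(k)$. Hence $i_\ell$ scores above $i_{\ell+1}$ on every criterion in $F_{s_\ell}$. On every criterion in $F_{s_1}$, student $u$ lies between $i_1$ and $i_2$. The profile is therefore ordered.

Run DA. The students in (iii) keep their seats, which leaves one seat at each $s_\ell$. School $s_1$ first rejects $i_2$ in favor of $u$. Then, for $\ell=2,\ldots,m$ in turn, $i_\ell$ displaces $i_{\ell+1}$ at $s_\ell$. Finally $i_1$ displaces $u$ at $s_1$. Each $i_\ell$ ends at $s_\ell$. Moving each $i_\ell$ to $s_{\ell-1}$ benefits all of them and affects nobody else, so the DA matching is not Pareto efficient.

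A Pareto efficient rule is weakly non-wasteful. If it were also anonymous and locally implementable, Theorem~\ref{thm:main} would force it to select this matching, a contradiction.
\end{proof}

\begin{example}
Three departments have fewer seats in total than there are students. One checks mathematics and physics, another checks physics and chemistry, and the third checks chemistry and mathematics. Every two departments share a subject, yet no deterministic, anonymous, Pareto efficient rule is locally implementable. If any one department adds its missing subject, such a rule exists.
\end{example}

\section{Ordered Eligibility Tiers}\label{sec:tiers}

We now adopt the environment of \citet{BEKP2026}. School $s$ has a public strict baseline order $\pi_s$ and tiers $0,1,\ldots,K_s$, where $K_s\ge1$. Student $i$ privately knows her tier $\theta_{is}$ at each school. In this section, $\succ_s^\theta$ ranks students by tier and then by $\pi_s$. A check of a positive claim succeeds only if the claim is exactly right, and a claim of tier $0$ is never checked. A mechanism is local if it checks a student's claims only at schools she lists.

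A \emph{random rule} selects a lottery over individually rational matchings at each profile. Definition~\ref{def:implement} applies unchanged. The rule is weakly non-wasteful if every matching that it selects with positive probability is.

\begin{lemma}\label{lem:tiers}
A locally implementable random rule is strategy-proof. If $P_i=(s)$, the probability that $i$ is admitted does not depend on her tiers at other schools. It does not rise when her tier at $s$ is lowered to $0$.
\end{lemma}

\begin{proof}
Let the other students be truthful. No check fails if $i$ misreports only her list. If $P_i=(s)$, no check fails if she misreports only tiers at other schools, or if her only misreport is to claim tier $0$ at $s$. In each case the mechanism selects the lottery that the rule prescribes for the reported profile, so the deviation cannot be a gain. Misreports at other schools are available in both directions, which gives the independence.
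\end{proof}

A rule could ignore all claims and use only the public baseline orders, so some axiom must tie it to the tiers. The next one restricts the rule only when all schools agree. Both DA and top trading cycles satisfy it.

\begin{definition}
A random rule \emph{respects unanimous priority} if, whenever $P_i=P_j=(s)$ and $i\succ_t^\theta j$ at every school $t$, the probability that $j$ is admitted while $i$ is unmatched is zero.
\end{definition}

\begin{theorem}\label{thm:tiers}
Fix any capacities, tier sets, and baseline orders. A random rule is weakly non-wasteful, respects unanimous priority, and is locally implementable if and only if it selects $\DA(P,\succ^\theta)$ with probability one at every profile.
\end{theorem}

\begin{proof}
DA has the first two properties because it is stable. It is implemented by its placed-only mechanism. A claim that survives at the assigned school is either true or zero, and hence at most the true tier, so the proofs of Lemma~\ref{lem:da} and of (b)$\Rightarrow$(c) in Proposition~\ref{prop:implement} apply.

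For the converse, argue by induction on the total length of the lists. Fix $P$. By Lemma~\ref{lem:tiers} and the induction hypothesis, Lemma~\ref{lem:shorten} applies at every tier profile. It remains to determine which single-school applicants are admitted. Fix $\theta$ and $s$. Let $H$ be the members of $B=B_s(P)$ admitted by $\DA(P,\succ^\theta)$, and let $L=B\setminus H$. By stability, every member of $H$ outranks every member of $L$ at $s$.

Consider tier profiles $x$ that differ from $\theta$ only in the tiers of members of $B$ at schools other than $s$. DA never consults these tiers. By Lemma~\ref{lem:shorten}(b), every matching selected at $(P,x)$ admits exactly $|H|$ members of $B$. Call a student \emph{misassigned at $x$} if she belongs to $H$ and is rejected with positive probability, or belongs to $L$ and is admitted with positive probability.

Suppose that someone is misassigned at $\theta$. Starting there, perform the following operations, one at a time, for as long as either changes the profile.
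\begin{enumerate}[label=(\roman*)]
\item Give a currently misassigned member of $H$ the top tier at every school other than $s$.
\item Give a currently misassigned member of $L$ tier $0$ at every school other than $s$.
\end{enumerate}
By Lemma~\ref{lem:tiers}, the student whose tiers were just changed is still misassigned. Each student's tiers change at most once. The process therefore stops at a profile $x$ at which someone is misassigned and every misassigned student has the tiers prescribed in (i) or (ii).

With positive probability, the rule at $(P,x)$ admits a subset of $B$ other than $H$. This subset has $|H|$ members, so some $i\in H$ is rejected while some $j\in L$ is admitted. Both students are misassigned at $x$. Hence $i$ has a higher tier than $j$ at every school other than $s$, and she also outranks $j$ at $s$. This violates respect for unanimous priority. So nobody is misassigned at $\theta$, which completes the induction.
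\end{proof}

For deterministic rules that use tiers only through the resulting priority orders, anonymity can again replace the priority axiom.

\begin{corollary}\label{cor:ordinal}
Let $\psi(P,\succ)$ be an individually rational, weakly non-wasteful matching for every preference profile and every strict priority profile. Suppose that relabeling the students in $(P,\succ)$ relabels the outcome. If the rule $(P,\theta)\mapsto\psi(P,\succ^\theta)$ is locally implementable in the tier model for every profile of baseline orders, then $\psi=\DA$. Binary tiers suffice.
\end{corollary}

\begin{proof}
Taking $\succ$ as the baseline and all tiers equal to $0$ shows that $\psi(\cdot,\succ)$ is strategy-proof.

Let $P_i=(s)$, and obtain $\succ'$ from $\succ$ by moving $i$ up at one school $t$. Take $\succ$ as the baseline. Give tier $1$ at $t$ to the students above $i$ in $\succ'_t$, who form an initial segment of $\succ_t$, and set all other tiers to $0$. The resulting priorities are $\succ$, and they become $\succ'$ when $i$'s tier at $t$ is raised to $1$. By Lemma~\ref{lem:tiers}, the move does not change $i$'s assignment if $t\ne s$, and it does not cost her the seat if $t=s$.

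Now apply $\psi$ in the score model with separate criteria, ranking students by score and breaking ties by index. The resulting rule is anonymous, weakly non-wasteful, and strategy-proof. Changing $i$'s scores one school at a time shows that it is locally monotone. By Proposition~\ref{prop:implement} and Corollary~\ref{cor:single}, it equals DA at all tie-free profiles. Every strict priority profile arises from tie-free scores.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Scope of the analysis}

None of the hypotheses on the rule in Theorem~\ref{thm:main} can be dropped. Serial dictatorship in a fixed order of names fails only anonymity. The rule that admits nobody fails only weak non-wastefulness. Random serial dictatorship treats students symmetrically and needs no checks, but it is not deterministic. Both parts of local implementability matter as well. With separate criteria, top trading cycles is strategy-proof but not locally monotone, while the immediate-acceptance (Boston) rule is locally monotone but not strategy-proof.

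In the score model, the direction of priority comes from the possibility of withholding evidence. If checks also detected understatement, DA with the lowest scores first would be implementable too. Under such a technology the theorem continues to hold once local monotonicity is assumed, since its proof uses implementability only through Proposition~\ref{prop:implement}(b).

Occasional checks outside the list do not change the theorem when a failed check can cost at most the seat. Suppose that the mechanism never assigns an unlisted school and that, at every truthful profile, each student has a positive probability of facing no check outside the criteria of her listed schools. The second deviation in the proof of Proposition~\ref{prop:implement} then yields $s$ with positive probability and otherwise yields $\varnothing$. It is profitable for a student who would be unmatched, so local monotonicity remains necessary.

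The proofs rely on students being able to list a single school. Theorems~\ref{thm:main} and~\ref{thm:tiers} remain valid if true and reported lists have a common maximum length, but we make no claim about markets in which every school must be acceptable. Nor do we treat Bayesian implementation or describe all admissible outcomes at profiles that are not ordered.

\subsection{Conclusion}

A limit on which claims can be checked is also a limit on which rules can be run. When each school checks one score of its own applicants, DA is the only deterministic, anonymous, weakly non-wasteful rule that is ex post implementable, apart from the treatment of ties. When seats are scarce, a deterministic, anonymous, efficient rule requires a criterion common to all schools or checks beyond the applicant's list. Within these classes of rules, the choice between stability and efficiency thus depends on the evidence that the clearinghouse can obtain.

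\end{document}
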